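# On Exact Scaling of the Relevant Information in Kernel Feature Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that the kernel PCA coefficients of the relevant information in a learning problem are bounded by a constant multiple of the corresponding eigenvalues of the kernel matrix, with no additive error. The bound holds with high probability for all $n$ components at once, and its constant does not depend on $n$. It applies to every kernel with a Sobolev feature space, including the Matérn and Laplace kernels, when the inputs have at least two dimensions and a density bounded above and below. The main theorem of Braun, Buhmann and Müller (2008) gives such an exact scaling bound only for kernels of finite rank. We also show that the result fails in dimension one, and for the Gaussian kernel in every dimension. For arbitrary bounded kernels we give an additive term of optimal order.

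**Keywords:** kernel methods, kernel PCA, relevant dimension, Sobolev spaces, maximal inequality

## 1. Introduction

A kernel maps the data into a feature space of very high dimension, yet the useful part of the labels tends to occupy only a few leading kernel PCA components. Braun et al. (2008) explained this effect. If the regression function lies in the range of the integral operator of the kernel, then its coefficient $z_i$ along the $i$th eigenvector of the kernel matrix satisfies

$$|z_i|\le l_i\,C+E,\tag{1}$$

where $l_i$ is the $i$th eigenvalue. The term $E$ comes from truncating the kernel, and decreasing it increases $C$. The population coefficients obey the same bound with $E=0$. Braun et al. call this form an *exact scaling bound*, and point out that their method yields it only for degenerate kernels.

A small example shows the difficulty. Take a smooth Matérn kernel and two data points at distance $\Delta$. Then $l_2$ is of order $\Delta^2$, while $z_2$ is typically of order $\Delta$, so the ratio $|z_2|/l_2$ is unbounded. A large random sample contains many nearly coinciding points, as well as large empty regions. Its trailing eigenvectors reflect these accidents and cannot be treated as perturbed eigenfunctions. Accordingly, the concentration methods developed since 2008 give exact scaling for only $O(n/\log n)$ of the $n$ components (see Section 4.1).

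The contributions of this paper are the following. (1) We prove exact scaling for all $n$ components, for every Sobolev kernel in dimension $D\ge2$. The bound controls whole tails of coefficients, and it extends to regression functions outside the range of the integral operator. (2) We show that it fails for smooth Sobolev kernels when $D=1$, and for the Gaussian kernel for all $D$. (3) For general bounded kernels, we replace the truncation terms in (1) by one explicit term of optimal order.

## 2. Preliminaries

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be i.i.d., with inputs distributed according to $P$ on $\mathcal X$. Let $k$ be a bounded positive semidefinite kernel with separable reproducing kernel Hilbert space $\mathcal H$, and write $k_x=k(\cdot,x)$. The integral operator is $T_kh=\int k_x\,h(x)\,P(dx)$, so that

$$\langle T_kh,f\rangle_{\mathcal H}=\int hf\,dP\qquad\text{for all }f\in\mathcal H.$$

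A norm without subscript is the $L^2(P)$-norm of a function or the Euclidean norm of a vector.

The kernel matrix $\mathbf K=(k(X_i,X_j)/n)$ has eigenvalues $l_1\ge\dots\ge l_n$ and orthonormal eigenvectors $u_i$. The projection onto the first $d$ of them is $\pi_d$. With $g(x)=\mathbb E(Y\mid X=x)$, the *relevant information vector* is $G=(g(X_1),\dots,g(X_n))$. Its normalized coefficients and their tails are

$$z_i=\frac{u_i^\top G}{\sqrt n},\qquad e_i=\Big(\sum_{j\ge i}z_j^2\Big)^{1/2}=\frac{\|G-\pi_{i-1}G\|}{\sqrt n}.$$

When $\mathbf K$ is invertible, the kernel interpolant of $g$ is $\sum_jw_jk_{X_j}$ with $w=(n\mathbf K)^{-1}G$, and

$$n\|w\|^2=\sum_i z_i^2/l_i^2.\tag{2}$$

The following lemma is the only fact about eigenvectors that our upper bounds use.

**Lemma 1** *Let $g\in\mathcal H$. For each $i$ there is an $f\in\mathcal H$ with $e_i=\langle f,g\rangle_{\mathcal H}$ such that, for all $\varphi\in\mathcal H$,*

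$$\|f\|_{\mathcal H}^2\le l_i,\qquad \sum_jf(X_j)^2\le nl_i^2,\qquad \Big|\sum_jf(X_j)\varphi(X_j)\Big|\le nl_i^{3/2}\|\varphi\|_{\mathcal H}.$$

*If $\mathbf K$ is invertible, then also $e_i=\sum_jw_jf(X_j)$.*

**Proof** Choose a unit vector $v$ in the span of $u_i,\dots,u_n$ with $v^\top G=\sqrt n\,e_i$, and let $f=n^{-1/2}\sum_jv_jk_{X_j}$. The sample vector of $f$ is $\sqrt n\,\mathbf Kv$. Moreover, $\|f\|_{\mathcal H}^2=v^\top\mathbf Kv$ and $\|\sum_jf(X_j)k_{X_j}\|_{\mathcal H}^2=n^2v^\top\mathbf K^3v$. All claims follow. ■

## 3. The Relevant Information in the Trailing Components

We describe the results here and give the formal statements and proofs in the appendices. Unless stated otherwise, $g=T_kh$ with $h\in L^2(P)$, as in Braun et al. (2008).

### 3.1 Bounded Kernels

If $k(x,x)\le K$, then with probability at least $1-\delta$, for all $i$,

$$e_i\le\|h\|\Big(6\,l_i+4\sqrt{l_iKL/n}\Big),\qquad L=\lceil8\log(1/\delta)\rceil\tag{3}$$

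(Proposition 1). This needs no decay rate, truncation order or count of nearby eigenvalues. The second term cannot be improved over the class of bounded kernels, so exact scaling requires further structure.

### 3.2 Sobolev Kernels

Let $\mathcal X\subset\mathbb R^D$ be a bounded Lipschitz domain with $D\ge2$, and let $P$ have a density bounded above and below. Suppose that $\mathcal H$ is a Sobolev space of any order $s>D/2$. Our main result (Theorem 1) is that for every $n$, with probability at least $1-\delta$,

$$|z_i|\le e_i\le\frac{C\|h\|}{\sqrt\delta}\;l_i\qquad\text{for all }1\le i\le n.\tag{4}$$

The constant depends only on $k$ and $P$. The kernel need not be radial or translation invariant.

The population eigenvalues are of order $i^{-2s/D}$. Hence (4) also covers kernels, such as the Laplace kernel, that violate the decay assumption $O(i^{-5/2-\varepsilon})$ of Braun et al. Their range condition can be relaxed too: if $g=T_k^\beta h$ with $0<\beta<1$, then (4) holds with $l_i^\beta$ in place of $l_i$ (Corollary 1). For small $\beta$ this admits discontinuous $g$.

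Because (4) is simultaneous in $i$, it applies to any data-dependent estimate $\hat d<n$ of the relevant dimension. The relevant information discarded by $\pi_{\hat d}$ is bounded by a fixed multiple of the observable number $l_{\hat d+1}$, however small that number is.

### 3.3 The Limits of Exact Scaling

The factor $\delta^{-1/2}$ is optimal for $D=2$. To see this, take a Matérn kernel with $s>2$, a nonconstant $g$, and $n=2$. Then $l_2\le C|X_1-X_2|^2$ and $|z_2|=|g(X_1)-g(X_2)|/2$, where $g$ is continuously differentiable. Thus $\Pr(|z_2|>ul_2)\ge cu^{-2}$ for large $u$. In particular, the sum in (2) can have infinite expectation, so (4) cannot be obtained from a mean square bound on the interpolation coefficients.

For $D=1$ and $s>3/2$, the ratio $\max_ie_i/l_i$ can grow almost like $\sqrt n$ (Theorem 2). For the Gaussian kernel on a cube, $\max_i|z_i|/l_i$ can grow faster than every power of $n$ (Theorem 3). Fast eigenvalue decay therefore does not imply exact scaling.

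## 4. Discussion

### 4.1 Connections to Earlier Bounds

The strongest earlier bound on $e_i$ that we know is implicit in work on operator concentration, such as Bach (2017, Proposition 1) and Fischer and Steinwart (2020). Combined with Lemma 1, it gives $e_i\le C\|h\|(l_i+\sqrt{\tau_nl_i})$, where $\tau_n$ is of order $(\log n/n)^{2s/D}$ for Sobolev kernels. This is exact scaling as long as $l_i\ge\tau_n$, that is, for $O(n/\log n)$ indices. Theorem 1 replaces $\tau_n$ by zero.

Belkin (2018) proves nearly exponential decay of the coefficients in the index $i$ for smooth radial kernels. Theorem 3 shows that for the Gaussian kernel this decay need not be proportional to $l_i$. Stankewitz and Wahl (2026) compare empirical eigenvectors with eigenfunctions under a relative rank condition, which confines their results to the leading part of the spectrum. The vector $w$ also appears as the weight vector of kernel quadrature. Karvonen et al. (2019) bound it in terms of the fill distance and the separation radius, whose ratio diverges for random samples.

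### 4.2 Origins of the Method

We use the duality argument of Schaback (1999) and a local sampling inequality in the manner of Narcowich et al. (2005). The use of local radii in place of the fill distance, which avoids a logarithm, follows Krieg and Sonnleitner (2024). Bounding the effect of a local change by a local energy is familiar from stochastic homogenization (Gloria and Otto, 2011).

Our maximal inequality extends a weak-type inequality for independent variables (Marcus and Pisier, 1984) to weights that depend on all the variables. Its covariance computation is a discrete form of the Skorohod isometry. Proposition 1 combines Monte Carlo approximation with the blocking device of Nemirovski and Yudin (1983). The mechanism in Theorem 3 is that of Platte et al. (2011).

## 5. Conclusion

For Sobolev kernels in two or more dimensions, the relevant information in a finite sample decays with the eigenvalues down to the last kernel PCA component. Our constant is not explicit and may grow quickly with $D$. We have not determined the best dependence on $\delta$ for $D\ge3$, and we do not treat the case $D=1$, $s\le3/2$.

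## Appendix A. Bounded Kernel Functions

**Proposition 1** *If $k(x,x)\le K$ for all $x$ and $g=T_kh$, then with probability at least $1-\delta$, (3) holds for all $i$.*

**Proof** Let $\|h\|=1$. For any decomposition $g=\sum_jc_jk_{X_j}+r$, Lemma 1 gives

$$e_i\le\sqrt n\,\|c\|\,l_i+\|r\|_{\mathcal H}\sqrt{l_i}.$$

If $L>n$, take $c=0$ and use $\|g\|_{\mathcal H}^2\le K$.

Otherwise, form $L$ disjoint blocks $I$ of $m=\lfloor n/L\rfloor\ge n/(2L)$ indices, and put $g_I=m^{-1}\sum_{j\in I}h(X_j)k_{X_j}$. The variable

$$\frac1m\sum_{j\in I}h(X_j)^2+\frac mK\|g-g_I\|_{\mathcal H}^2$$

has mean at most 2, so it is at most 8 with probability at least $3/4$. By Hoeffding's inequality, this happens for at least half of the blocks with probability at least $1-e^{-L/8}$. Averaging $g_I$ over those blocks gives $n\|c\|^2\le32$ and $\|r\|_{\mathcal H}^2\le16KL/n$. ■

To see that the second term is needed, let $\mathcal X=\{\sigma,1\}$ with $0<\sigma<1$. Take $k(x,y)=xy$, $P(\{1\})=p$ and $h=p^{-1/2}\mathbf 1_{\{1\}}$. With probability $(1-p)^n$ the point $1$ is not sampled, and then $l_1=\sigma^2$ and $|z_1|=\sqrt{pl_1}$. For $e^{-n}\le\delta\le1/2$, choose $p=\log(1/\delta)/(2n)$ and let $\sigma\to0$.

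## Appendix B. Proof of the Main Theorem

We collect some facts about Sobolev spaces and state the assumptions. We then derive the theorem from three estimates on local quantities, which are proved afterwards, and from the maximal inequality of Appendix D. The constants $c,C>0$ may change from line to line and never depend on $n$ or $h$.

### B.1 Preliminaries

Let $s>D/2$, $\nu=s-D/2$ and $H^s=H^s(\mathbb R^D)$. For open $V\subset\mathbb R^D$ and integer $s$, put $|f|_V^2=\sum_{|\alpha|=s}\|\partial^\alpha f\|_{L^2(V)}^2$. For other $s$, put

$$|f|_V^2=\sum_{|\alpha|=\lfloor s\rfloor}\iint_{V\times V}\frac{|\partial^\alpha f(x)-\partial^\alpha f(y)|^2}{|x-y|^{D+2(s-\lfloor s\rfloor)}}\,dx\,dy.$$

Then $\|f\|_{H^s}^2$ is equivalent to $\|f\|_{L^2}^2+|f|_{\mathbb R^D}^2$. Consequently, $\|f(\cdot/R)\|_{H^s}\le CR^{-\nu}\|f\|_{H^s}$ for $R\le1$.

Let $U$ be an open ball of radius $R\le1$, and let $aU$ denote its concentric dilate. A *cutoff* for $U$ is a smooth function $\chi$ supported in $\frac32U$ with $|\partial^\alpha\chi|\le C_\alpha R^{-|\alpha|}$. Rescaling to $R=1$ gives the standard inequalities

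$$\|\chi f\|_{H^s}^2\le C\big(|f|_{2U}^2+R^{-2s}\|f\|_{L^2(2U)}^2\big),\tag{5}$$

$$\|f\|_{L^2}\le CR^s\|f\|_{H^s}\quad\text{if $f$ vanishes outside }2U.\tag{6}$$

Suppose that a family of balls $2U\subset V$ has bounded overlap, and that $f_U$ vanishes outside $2U$. Then

$$\sum_U|f|_{2U}^2\le C|f|_V^2,\qquad\Big\|\sum_Uf_U\Big\|_{H^s}^2\le C\sum_U\|f_U\|_{H^s}^2,\tag{7}$$

because only boundedly many terms contribute to the integrands at any $x$ or $(x,y)$.

### B.2 Assumptions

**(A1)** $\mathcal X\subset\mathbb R^D$ is a bounded Lipschitz domain, and $P$ has a density on $\mathcal X$ bounded away from zero and infinity.

**(A2)** $\mathcal H=H^s(\mathcal X)$ with equivalent norms, for some $s>D/2$.

Under these assumptions $\mathbf K$ is almost surely invertible.

It is convenient to work on all of $\mathbb R^D$. Let $\Pi$ be the orthogonal projection in $H^s$ onto the functions vanishing on $\mathcal X$. The expression $\|f|_{\mathcal X}\|_{\mathcal H}^2+\|\Pi f\|_{H^s}^2$ defines an equivalent Hilbert norm on $H^s$, whose reproducing kernel extends $k$. In this appendix $\mathcal H$ denotes $H^s$ with this norm, so (5)–(7) hold for $\|\cdot\|_{\mathcal H}$.

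Define the local dual norm

$$[f]_U=\sup\{\langle f,\varphi\rangle_{\mathcal H}:\ \|\varphi\|_{\mathcal H}\le1,\ \varphi=0\text{ outside }2U\}.$$

For a family as in (7) and for $g=T_kh$, duality and (6) give

$$\sum_U[f]_U^2\le C\|f\|_{\mathcal H}^2,\qquad[g]_U\le CR^s\|h\mathbf 1_{2U}\|.\tag{8}$$

By (A1), a ball $U$ of radius $R\le1$ centered in $\mathcal X$ contains a ball of radius $cR$ that lies in $\mathcal X$. In the latter, place a scaled copy of a fixed pattern of $J$ small *test balls*. Choose the pattern so that any selection of one point from each test ball is unisolvent, with a uniform constant, for polynomials of degree less than $s$. Small neighborhoods of a fixed unisolvent set have this property.

A set $S$ *fills* $U$ if it meets every test ball of $U$. In that case, for finite $S$,

$$\|f\|_{L^2(2U)}^2\le CR^{2s}|f|_{2U}^2+CR^D\sum_{x\in S\cap U}f(x)^2.\tag{9}$$

Indeed, the Bramble–Hilbert lemma (Dupont and Scott, 1980) and the Sobolev embedding give a polynomial $p$ of degree less than $s$ with $\sup_{2U}|f-p|\le CR^\nu|f|_{2U}$. Filling gives $\sup_{2U}|p|\le C\max_{S\cap U}|p|$, and (9) follows.

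### B.3 The Main Result

For $R\le1$, let $\mathcal B(R)$ consist of the balls of radius $R$ centered at a maximal $R/4$-separated subset of $\mathcal X$. Their doubles have bounded overlap.

Put $\varepsilon=n^{-1/D}$, and note that $n\varepsilon^{-2\nu}=\varepsilon^{-2s}$. For $B\in\mathcal B(\varepsilon)$, choose cutoffs $0\le\phi_B\le1$ supported in $\frac12B$ whose sum is one on $\mathcal X$. Split $\mathcal B(\varepsilon)$ into boundedly many classes, in each of which the balls $4B$ are disjoint. Fix one class $\mathcal C$, and let $W$ be the union of its balls.

Choose $R_*\le1$ so that balls of radius $R_*$ have probability at most $1/4$. Let $R_j=2^{j+2}\varepsilon$, and let $j^*\ge0$ be the first index with $R_j>R_*$. Put $\mathcal B_j=\mathcal B(R_j)$ for $j<j^*$, and $\mathcal B_{j^*}=\{\mathbb R^D\}$.

We regard $U=\mathbb R^D$ as a ball of radius $R_{j^*}$ that is always filled, with cutoff $1$ and $|f|_{2U}=[f]_U=\|f\|_{\mathcal H}$. Since $R_*<R_{j^*}\le4$, the inequalities (5)–(9) remain valid for it.

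For each $B\in\mathcal B(\varepsilon)$, fix a chain $2B\subset B^0\subset\dots\subset B^{j^*}$ with $B^j\in\mathcal B_j$. A ball of $\mathcal B_j$ belongs to at most $C2^{jD}$ chains.

The proof involves the following quantities, defined for a finite set $S\subset\mathcal X$.

- The *residual* $r_S$ is the orthogonal projection of $g$ onto the functions in $\mathcal H$ that vanish on $S$. Thus $g-r_S=\sum_{x\in S}w_xk_x$ is the kernel interpolant.
- The *local energy* in a ball $U$ is $\mathcal E_U(S)=|r_S|_{2U}+[r_S]_U+[g]_U$.
- The *level* $j_B$ is the least $j$ such that $S\setminus W$ fills $B^j$, and $B^*=B^{j_B}$. The level measures the size of the gaps near $B$.
- The *collision number* is $\xi_B=\varepsilon^{2\nu}\sum_{x\in S\cap\frac12B}\|b_x\|_{\mathcal H}^2$. Here $b_x$ has least norm among the functions that equal one at $x$ and vanish on $S\setminus\{x\}$ and outside $B$. It depends only on $S\cap B$.
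- The number of points in a ball $U$ is $N_U=|S\cap U|$.

We write $S_m=\{X_1,\dots,X_m\}$ for an infinite i.i.d. sequence, and take $S=S_n$ unless stated otherwise.

**Theorem 1** *Assume (A1), (A2) and $D\ge2$. There is a constant $C$, depending only on $k$ and $P$, such that the following holds for every $n\ge1$, every $g=T_kh$ with $h\in L^2(P)$, and every $0<\delta<1$. With probability at least $1-\delta$, for all $1\le i\le n$,*

$$\frac1{\sqrt n}|u_i^\top G|\le\frac1{\sqrt n}\|G-\pi_{i-1}G\|\le\frac{C\|h\|}{\sqrt\delta}\,l_i.$$

**Proof** Put $F_B=2^{(s+1)j_B}\mathcal E_{B^*}(S)$ and

$$Z_{\mathcal C}=\sum_{B\in\mathcal C}F_B^2+\sup_{t\in\{1,2,4,\dots\}}\ t\sum_{B\in\mathcal C}F_B^2\,\mathbf 1\{\xi_B>t\}.$$

We first bound $e_i/l_i$ deterministically in terms of these variables, and then bound their tails.

Fix $i$ and take $f$ from Lemma 1. Then

$$e_i=\sum_{B\in\mathcal B(\varepsilon)}I_B,\qquad I_B=\sum_{x\in S}w_x\phi_B(x)f(x).$$

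Every $\varphi\in\mathcal H$ that vanishes outside $B$ satisfies

$$\Big|\sum_{x\in S}w_x\varphi(x)\Big|=|\langle g-r_S,\varphi\rangle_{\mathcal H}|\le\mathcal E_{B^*}(S)\,\|\varphi\|_{\mathcal H}.\tag{10}$$

Let $\tau=\varepsilon^{2s}/l_i$. For a subfamily $\mathcal A\subset\mathcal C$, we estimate $\sum_{B\in\mathcal A}I_B$ in two ways.

First, for $U\in\mathcal B_j$, the inequalities (5), (7) and (9) give

$$\sum_{B\in\mathcal C:\,B^*=U}\|\phi_Bf\|_{\mathcal H}^2\le C2^{2sj}\Big(|f|_{2U}^2+\varepsilon^{-2\nu}\sum_{x\in S\cap U}f(x)^2\Big).$$

Multiply by $2^{-2(s+1)j}$ and sum over $U$ and $j$. By Lemma 1, the result is at most $C(l_i+\varepsilon^{-2s}l_i^2)$. Applying (10) to $\phi_Bf$ and using the Cauchy–Schwarz inequality, we obtain

$$\Big|\sum_{B\in\mathcal A}I_B\Big|^2\le C\varepsilon^{-2s}l_i^2\,(1+\tau)\sum_{B\in\mathcal A}F_B^2.\tag{11}$$

Second, (10) gives $|w_x|\le F_B\|b_x\|_{\mathcal H}$ for $x\in S\cap\frac12B$. The function $\varphi_B=\sum_{x\in S\cap\frac12B}w_x\phi_B(x)b_x$ therefore has norm at most $\varepsilon^{-2\nu}\xi_BF_B$. It vanishes outside $B$, and $I_B=\sum_{x\in S}\varphi_B(x)f(x)$. The last inequality of Lemma 1 and (7) yield

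$$\Big|\sum_{B\in\mathcal A}I_B\Big|^2\le Cn^2l_i^3\varepsilon^{-4\nu}\sum_{B\in\mathcal A}\xi_B^2F_B^2=C\varepsilon^{-2s}l_i^2\,\tau^{-1}\sum_{B\in\mathcal A}\xi_B^2F_B^2.\tag{12}$$

If $\tau<1$, apply (11) to all of $\mathcal C$. Otherwise, let $t$ be the largest power of two with $t\le\tau$. Apply (11) to the balls with $\xi_B>t$ and (12) to the rest. Splitting the values of $\xi_B$ dyadically shows that $\sum_{\xi_B\le t}\xi_B^2F_B^2\le(1+4t)Z_{\mathcal C}$. In both cases, summing over the classes gives

$$e_i\le C\,l_i\,\varepsilon^{-s}\sum_{\mathcal C}\sqrt{Z_{\mathcal C}}\qquad\text{for all }i.\tag{13}$$

To bound $Z_{\mathcal C}$, condition on the points outside $W$ and on which indices fall into which $B\in\mathcal C$. This fixes all $j_B$, $B^*$ and $N_B$, and the configurations $S\cap B$ become independent. By Lemma 4, conditionally, $\Pr(\xi_B>t)\le\Lambda^{N_B}/t$.

Suppose that $S'$ differs from $S$ only inside one ball $A\in\mathcal C$, and denote its quantities by primes. Both sets fill $A^*$. Hence Lemma 2 gives $F_A\le CF_A'$ and $\|r_S-r_{S'}\|_{\mathcal H}\le CF_A'$. With $\omega_B=2^{(s+1+D)j_B}$, it follows from (7) and (8) that

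$$\sum_{B\in\mathcal C}\omega_B^{-2}(F_B-F_B')^2\le C\sum_j2^{-2jD}\,2^{jD}\,\|r_S-r_{S'}\|_{\mathcal H}^2\le CF_A'^{\,2}.$$

These are the hypotheses of Lemma 5. Apply that lemma to the supremum in $Z_{\mathcal C}$ and Markov's inequality to the other term. Removing the conditioning and using Lemma 3, we find

$$\Pr(Z_{\mathcal C}>u)\le\frac Cu\,\mathbb E\sum_{B\in\mathcal C}\Lambda^{N_B}\omega_B^2F_B^2\le\frac{C\varepsilon^{2s}\|h\|^2}{u}.$$

A union bound over the classes and (13) complete the proof. ■

**Corollary 1** *Assume (A1), (A2) and $D\ge2$, and let $g=T_k^\beta h$ with $0<\beta<1$. With probability at least $1-\delta$, $e_i\le C_\beta\,\delta^{-1/2}\|h\|\,l_i^\beta$ for all $i$.*

**Proof** For $j\in\mathbb Z$, let $h_j$ be the part of $h$ belonging to the eigenvalues of $T_k$ in $(2^{-j-1},2^{-j}]$, and let $g_j=T_k^\beta h_j$. Then $\|g_j\|\le2^{-j\beta}\|h_j\|$ and $\|T_k^{-1}g_j\|\le2\cdot2^{j(1-\beta)}\|h_j\|$. By Markov's inequality and Theorem 1, outside an event of probability $C\|h_j\|^2/u^2$, the tails of $g_j$ satisfy

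$$e_i(g_j)\le u\,2^{-j\beta}\min(1,2^jl_i)\qquad\text{for all }i.$$

The exceptional probabilities sum to at most $C\|h\|^2/u^2$, and the right-hand sides sum to at most $C_\beta ul_i^\beta$. Finally, $e_i(g)\le\sum_je_i(g_j)$ almost surely, because a subsequence of the partial sums of $\sum_jg_j$ converges to $g$ almost everywhere. ■

### B.4 Estimates of the Local Quantities

The inner product of $\mathcal H$ need not be local. Even so, rearranging the points inside a filled ball changes its energy by at most a constant factor.

**Lemma 2** *If $S$ and $S'$ both fill $U$ and agree outside $U$, then*

$$\|r_S-r_{S'}\|_{\mathcal H}\le C\mathcal E_U(S'),\qquad\mathcal E_U(S)\le C\mathcal E_U(S').$$

**Proof** Write $r=r_S$, $r'=r_{S'}$, $f=r-r'$ and $\mathcal E'=\mathcal E_U(S')$. Let $\chi$ be a cutoff equal to one on $U$.

The function $(1-\chi)f$ vanishes on $S\cup S'$. Its inner products with $r$ and with $r'$ therefore both equal its inner product with $g$, so it is orthogonal to $f$. Also, $\chi r$ vanishes on $S$, so $\langle r,\chi r\rangle_{\mathcal H}=\langle g,\chi r\rangle_{\mathcal H}$. Hence

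$$\|f\|_{\mathcal H}^2=\langle f,\chi f\rangle_{\mathcal H}=\langle g-r',\chi r\rangle_{\mathcal H}-\langle f,\chi r'\rangle_{\mathcal H}.$$

By (5) and (9), $\|\chi r'\|_{\mathcal H}\le C\mathcal E'$ and $\|\chi r\|_{\mathcal H}\le C|r|_{2U}\le C(\|f\|_{\mathcal H}+\mathcal E')$. It follows that $\|f\|_{\mathcal H}^2\le C\mathcal E'(\|f\|_{\mathcal H}+\mathcal E')$, which proves the first claim. The second follows from the triangle inequality. ■

Next we show that the energy does not concentrate in large gaps or in crowded balls.

**Lemma 3** *For all $q,\Lambda\ge1$,*

$$\mathbb E\sum_{B\in\mathcal C}2^{qj_B}\Lambda^{N_B}\mathcal E_{B^*}(S_n)^2\le C_{q,\Lambda}\,\varepsilon^{2s}\|h\|^2.$$

**Proof** All energies are at most $C\|h\|$, so we may assume that $n$ is large.

Since the balls $4B$, $B\in\mathcal C$, are disjoint, $W$ covers at most half of any ball of radius at least $8\varepsilon$. Apply this to the test balls. For the levels computed from $S_m$ with $m\ge n/2$, we get

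$$\Pr(j_B\ge j)\le C\exp(-c2^{jD}).\tag{14}$$

The boundedly many $j$ for which the test balls are too small are absorbed in $C$.

We begin with the unweighted energies. Let $r=r_{S_m}$, and let $V_j$ be the union of the balls in $\mathcal B(\varepsilon)$ of level $j$. By (7) and (9), $\|r\|_{L^2(V_j)}\le CR_j^s\|r\|_{\mathcal H}$. Since $\|r\|_{\mathcal H}^2=\int hr\,dP$, it follows that

$$\|r\|_{\mathcal H}\le C\sum_jR_j^s\|h\mathbf 1_{V_j}\|.$$

Minkowski's inequality and (14) now give $\mathbb E\|r\|_{\mathcal H}^2\le C\varepsilon^{2s}\|h\|^2$. Together with (7) and (8), this yields

$$\sum_{U\in\mathcal B_j}\mathbb E\,\mathcal E_U(S_m)^2\le CR_j^{2s}\|h\|^2\qquad(m\ge n/2).\tag{15}$$

Now return to $S_n$. For $U\in\mathcal B_j$, put $\Phi_U=\sum_{B\in\mathcal C:\,B^*=U}\Lambda^{N_B}$. The quantity to be bounded is

$$\sum_j2^{qj}\sum_{U\in\mathcal B_j}\mathbb E\big[\Phi_U\,\mathcal E_U(S_n)^2\big].$$

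The variable $\Phi_U$ depends only on $S_n\cap U$, and it vanishes unless $S_n$ fills $U$. It has at most $C2^{jD}$ terms, and $\mathbb E\Lambda^{4N_B}\le C$. By (14) and the Cauchy–Schwarz inequality, $\mathbb E\Phi_U^2\le C\exp(-c2^{jD})$. Since $\mathbb E(N_U+1)^4\le C2^{4jD}$, we also have

$$\mathbb E\big[\Phi_U\mathbf 1\{N_U=a\}\big]\le C(a+1)^{-2}\exp(-c2^{jD}).\tag{16}$$

The level $j^*$ contributes at most $Ce^{-cn}\|h\|^2$, because $2^{j^*D}$ is of order $n$. The same holds for the events $N_U>n/2$ at lower levels, which have probability at most $e^{-n/8}$. It remains to consider $j<j^*$ and $N_U=a\le n/2$.

Let $O$ consist of $n-a$ independent points drawn from $P$ conditioned on the complement of $U$. Let $I$ be the set of centers of the test balls of $U$, and put $\psi_{U,a}=\mathbb E\,\mathcal E_U(O\cup I)^2$. Given their numbers, the sample points inside and outside $U$ are independent. Lemma 2 therefore gives

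$$\mathbb E\big[\Phi_U\,\mathcal E_U(S_n)^2\mathbf 1\{N_U=a\}\big]\le C\psi_{U,a}\,\mathbb E\big[\Phi_U\mathbf 1\{N_U=a\}\big].\tag{17}$$

Let $A_b$ be the event that exactly $b$ points of $S_{n-a+b}$ lie in $U$ and that they fill $U$. Using Lemma 2 in the other direction,

$$\psi_{U,a}\Pr(A_b)\le C\,\mathbb E\,\mathcal E_U(S_{n-a+b})^2.\tag{18}$$

Let $M$ count the points that fall into $U$ before the $(n-a+1)$st point outside $U$. Then $\mathbb EM\le C2^{jD}$. The set $S_{n-a}$ fills $U$ with probability at least some $c_1>0$, as one sees by assigning a separate block of $\lfloor(n-a)/J\rfloor$ points to each test ball. Whenever it does, $A_M$ occurs. Markov's inequality thus gives $\sum_{b\le L_j}\Pr(A_b)\ge c_1/2$ for a suitable $L_j=C2^{jD}$.

Sum (18) over $b\le L_j$ and over $U$. By (15),

$$\sum_{U\in\mathcal B_j}\psi_{U,a}\le C2^{jD}R_j^{2s}\|h\|^2.$$

Insert this and (16) into (17). The resulting sums over $a$ and $j$ converge and give the claim. ■

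The next lemma is the only place where the assumption $D\ge2$ enters.

**Lemma 4** *If $D\ge2$, there is a constant $\Lambda\ge1$ such that $\Pr(\xi_B>t\mid N_B=a)\le\Lambda^a/t$ for all $a$ and all $t>0$.*

**Proof** For points $v_1,\dots,v_m$ in the unit ball, let $\gamma(v_1,\dots,v_m)$ be the infimum of $\|b\|_{H^s}^2$ over smooth $b$ supported in that ball with $b(0)=1$ and $b(v_1)=\dots=b(v_m)=0$. We first show that

$$\operatorname{vol}\{\gamma>t\}\le C_m/t.\tag{19}$$

Multiplying a fixed bump function by the factors $1-\langle v,v_i\rangle/|v_i|^2$ gives $\gamma\le C_m\prod_i|v_i|^{-2}$. This proves (19) for $m\le1$.

For $m\ge2$, we may assume by symmetry that $|v_1|\le|v_2|\le|v_i|$ for all $i\ge3$. Let $\theta$ be the angle between $v_1$ and $v_2$. The sum $y$ of the dual basis vectors of $v_1,v_2$ in their span satisfies $\langle y,v_1\rangle=\langle y,v_2\rangle=1$ and $|y|\le2/(|v_1|\sin\theta)$. We may replace the first two factors by $1-\langle v,y\rangle$. Taking the better of the two choices,

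$$\gamma\le C_m|v_1|^{-2}\,\Theta,\qquad\Theta=\max(\sin\theta,|v_2|)^{-2}\prod_{i\ge3}|v_i|^{-2}.$$

Integrate the indicator of $\{\gamma>t\}$ first over the length of $v_1$. Since $D\ge2$, this gives at most $C_m\Theta/t$. Next, the integral of $\max(\sin\theta,|v_2|)^{-2}$ over the direction of $v_1$ is at most $C/|v_2|$. Each $v_i$ with $i\ge3$ contributes at most $C\log(1/|v_2|)$. The remaining integral $\int_0^1\rho^{D-2}\log^{m-2}(1/\rho)\,d\rho$ is finite, which proves (19).

Now rescale $B$ to the unit ball. The $a$ points in it have joint density at most $C^a$. Fix $m=\lceil s\rceil$, so that $mD>2\nu$. For a point $x$ in the half ball, let $\rho$ be the smaller of $1/2$ and the distance from $x$ to its $m$th nearest neighbor, taking $\rho=1/2$ if there is no such neighbor. Then

$$\varepsilon^{2\nu}\|b_x\|_{\mathcal H}^2\le C\rho^{-2\nu}\gamma,$$

where $\gamma$ is evaluated at the vectors $(x'-x)/\rho$ for the other points $x'$ with $|x'-x|<\rho$. There are fewer than $m$ of these.

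The indices of the neighbors can be chosen in at most $C^a$ ways. By (19), the probability that $\rho=1/2$ and the right-hand side exceeds $t$ is at most $C^a/t$. For $\rho<1/2$, the corresponding probability is at most

$$\frac{C^a}t\int_0^{1/2}\rho^{D-1}\,\rho^{D(m-1)}\,\rho^{-2\nu}\,d\rho\le\frac{C^a}t.$$

A union bound over the $a$ points, with threshold $t/a$, finishes the proof. ■

## Appendix C. Two Counterexamples

**Theorem 2** *Let $P$ be uniform on $(0,1)$, and assume (A2) with $s>3/2$. For every $\alpha<1/2$ there are an $h\in L^2(P)$ and a sequence of sample sizes along which $\Pr(\max_ie_i/l_i\ge n^\alpha)\to1$ for $g=T_kh$.*

**Proof** Fix a small $\eta>0$, and put $\beta=(1/2+\eta)/s$ and $\rho=n^{-1-2\eta}$. The eigenvalues of $T_k$ are $O(j^{-2s})$, so $T_k^\beta$ has finite trace. Draw $h$, independently of the sample, from the centered Gaussian measure on $L^2(P)$ with covariance $T_k^\beta$.

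Let $x,x'$ be the closest pair of sample points, at distance $\Delta$. With probability tending to one, $n^{-3}\le\Delta\le n^{-2+\eta}$ and no third point lies within $\rho$ of $x$. The last assertion holds because the expected number of such triples is $O(n^{1+\eta}\rho)$.

Let $b$ be the kernel interpolant that equals one at $x$ and zero at the other sample points. It has least norm among the functions with these values. Comparing it with an affine function times a bump of width $\rho$ gives $\|b\|_{\mathcal H}\le C\Delta^{-1}\rho^{3/2-s}$.

On the other hand, $\|b'\|_\infty\ge\Delta^{-1}$. The Gagliardo–Nirenberg inequality $\|b'\|_\infty\le C\|b\|^{1-3/(2s)}\|b\|_{\mathcal H}^{3/(2s)}$ thus gives $\|b\|\ge c\Delta^{-1}\rho^{3/2}$.

Given the sample, $w_x=\int hb\,dP$ is a centered Gaussian variable. By Jensen's inequality in the eigenbasis of $T_k$, its standard deviation is

$$\|T_k^{\beta/2}b\|\ge\|b\|^{1+\beta}\|b\|_{\mathcal H}^{-\beta}\ge c\Delta^{-1}\rho^{2+\eta}\ge cn^{-6\eta-2\eta^2}.$$

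Hence $|w_x|\ge n^{-7\eta}$ with probability tending to one.

The diagonal entries of $(n\mathbf K)^{-1}$ are the squared norms of interpolants like $b$. Comparison with bumps of width $\Delta$ bounds them by $C\Delta^{-2\nu}$, so $l_n\ge n^{-C}$. The eigenvalues therefore occupy $O(\log n)$ dyadic intervals, and each interval contributes at most $4\max_i(e_i/l_i)^2$ to (2). It follows that $\max_ie_i/l_i\ge n^{1/2-8\eta}$ with probability tending to one.

The conditional probability of failure given $h$ thus tends to zero in mean. Along a subsequence, it tends to zero for almost every $h$. ■

**Theorem 3** *Let $P$ be uniform on $(0,1)^D$ with $D\ge1$. Let $k(x,y)=\exp(-|x-y|^2/(2\sigma^2))$ and $g=T_k1$. With probability tending to one, $\max_i|z_i|/l_i\ge\exp(n^{1/(3D)})$.*

**Proof** Put $a=n^{-1.1/D}$ and $\bar x=(x_1+\dots+x_D)/D$. With probability tending to one, all sample points satisfy $\bar x\ge a$, and every point of the cube is within $\eta=n^{-0.95/D}$ of the sample.

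For sufficiently small fill distance $\eta$, Gaussian kernel interpolation of $g\in\mathcal H$ on a cube has uniform error at most $e^{-c/\eta}\|g\|_{\mathcal H}$ (Wendland, 2005, Theorem 11.22). The residual $r=g-\sum_jw_jk_{X_j}$ therefore satisfies $\|r\|_{\mathcal H}^2=\int r\,dP\le\exp(-cn^{0.95/D})$.

Let $Q_m$ be the Chebyshev polynomial of degree $m=\lceil n^{0.9/D}\rceil$, and put

$$f(x)=Q_m(1+2a-2\bar x)^2\,e^{-|x|^2/(2\sigma^2)}.$$

This function is nonnegative, and it is at most one on the sample. The set $\{\bar x\le a/2\}$ has volume of order $n^{-1.1}$, and on it $f\ge c(1+\sqrt{2a})^{2m}$. Thus $\int f\,dP\ge\exp(cn^{0.35/D})$ for large $n$.

The Taylor expansion of the kernel shows that $x^\alpha e^{-|x|^2/(2\sigma^2)}$ has $\mathcal H$-norm at most $\sigma^{|\alpha|}\sqrt{\alpha!}$. Hence $\|f\|_{\mathcal H}\le\exp(Cm\log m)$, and $\langle r,f\rangle_{\mathcal H}\to0$. We conclude that

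$$\sqrt n\,\|w\|\ge\sum_jw_jf(X_j)=\int f\,dP-\langle r,f\rangle_{\mathcal H}\ge\exp(cn^{0.35/D})-1.$$

By (2), $\max_i|z_i|/l_i\ge\|w\|$, and the claim follows. ■

## Appendix D. A Maximal Inequality

**Lemma 5** *Let $(\Xi_\iota)$ be finitely many independent random elements, and let $\Lambda_\iota,\omega_\iota\ge1$ be constants. Let $\xi_\iota$ be a function of $\Xi_\iota$ with $\Pr(\xi_\iota>t)\le\Lambda_\iota/t$, and let $F_\iota\ge0$ be bounded functions of the whole family. Suppose that whenever two configurations differ only in coordinate $\kappa$, their values $F$ and $F'$ satisfy*

$$F_\kappa^2+\sum_\iota\omega_\iota^{-2}(F_\iota-F_\iota')^2\le C_0F_\kappa'^{\,2}.$$

*Then for all $u>0$, with $C$ depending only on $C_0$,*

$$\Pr\Big(\sup_{t\in\{1,2,4,\dots\}}t\sum_\iota F_\iota^2\,\mathbf 1\{\xi_\iota>t\}>u\Big)\le\frac Cu\sum_\iota\Lambda_\iota\omega_\iota^2\,\mathbb EF_\iota^2.$$

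**Proof** Denote the sum on the right by $\Sigma$. Let $\mathbb E_\iota$ denote integration over $\Xi_\iota$, and put $V_\iota=(\mathbb E_\iota F_\iota^2)^{1/2}$. Since $F_\iota^2\le C_0V_\iota^2$, it suffices to prove the bound with $V_\iota$ in place of $F_\iota$ on the left.

For each $t$, define

$$\eta_\iota=\mathbf 1\{\xi_\iota>t\},\qquad p_\iota=\mathbb E\eta_\iota,\qquad b_\iota=\min(tV_\iota^2,u),\qquad\Delta_t=\sum_\iota b_\iota(\eta_\iota-p_\iota).$$

If $t\sum_\iota V_\iota^2\eta_\iota>u$, then $\sum_\iota b_\iota\eta_\iota\ge u$. For all $t$ at once, $\sum_\iota b_\iota p_\iota\le\sum_\iota\Lambda_\iota V_\iota^2$, and the latter exceeds $u/2$ with probability at most $2\Sigma/u$. By Chebyshev's inequality, it is therefore enough to show that $\sum_t\mathbb E\Delta_t^2\le Cu\Sigma$.

The variable $b_\iota$ does not depend on $\Xi_\iota$. The diagonal terms of $\sum_t\mathbb E\Delta_t^2$ thus sum to at most

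$$\sum_\iota\Lambda_\iota\,\mathbb E\sum_t\frac{\min(tV_\iota^2,u)^2}t\le4u\sum_\iota\Lambda_\iota\,\mathbb EV_\iota^2\le4u\Sigma.$$

For $\iota\ne\kappa$, put $c_{\iota\kappa}=\mathbb E_\kappa[b_\iota(\eta_\kappa-p_\kappa)]$. Given all other coordinates, $b_\iota(\eta_\kappa-p_\kappa)$ is a function of $\Xi_\kappa$, and $b_\kappa(\eta_\iota-p_\iota)$ is a function of $\Xi_\iota$. The off-diagonal part of $\mathbb E\Delta_t^2$ is therefore

$$\sum_{\iota\ne\kappa}\mathbb E\,c_{\iota\kappa}c_{\kappa\iota}\le\sum_{\iota\ne\kappa}\frac{\omega_\kappa^2}{\omega_\iota^2}\,\mathbb E\,c_{\iota\kappa}^2.$$

Let a prime indicate that $\Xi_\kappa$ has been replaced by an independent copy. Then $c_{\iota\kappa}$ is the average of $(b_\iota-b_\iota')\eta_\kappa$ over $\Xi_\kappa$ and its copy. The map $x\mapsto\min(tx^2,u)$ has Lipschitz constant $2\sqrt{tu}$, and $(V_\iota-V_\iota')^2\le\mathbb E_\iota(F_\iota-F_\iota')^2$. By the Cauchy–Schwarz inequality,

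$$\mathbb E\,c_{\iota\kappa}^2\le4tu\,p_\kappa\,\mathbb E\big[(F_\iota-F_\iota')^2\eta_\kappa\big].$$

Sum over $\iota$ using the hypothesis, and note that $F_\kappa'$ is independent of $\eta_\kappa$. The off-diagonal part is then at most

$$4C_0\,u\sum_\kappa\omega_\kappa^2\,tp_\kappa^2\,\mathbb EF_\kappa^2.$$

Finally, $p_\kappa\le\min(1,\Lambda_\kappa/t)$ implies $\sum_ttp_\kappa^2\le4\Lambda_\kappa$, which completes the proof. ■
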